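\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption (M)}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\X{\mathcal{X}}
\newcommand\F{\mathcal{F}}
\newcommand\PP{\mathbb{P}}
\newcommand\Q{\mathbb{Q}}
\newcommand\E{\mathbb{E}}
\newcommand\EQ{\mathbb{E}_{\mathbb{Q}}}
\newcommand\C{\mathbf{C}}
\newcommand\K{\mathbf{K}}
\newcommand\Cobs{\mathbf{C}_{\mathrm{obs}}}
\newcommand\yb{\overline{y}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Optimal rates for the IP-SUR sequential design,\\ uniformly in the noise level}
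\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The IP-SUR strategy of Lartaud, Humbert and Garnier selects the runs of a computer code in a Bayesian inverse problem. It greedily reduces $H_n$, the posterior average of the determinant of the predictive covariance of a Gaussian process surrogate after $n$ runs. Its known guarantee is that $H_n\to0$ almost surely. This gives no rate, and it also holds for space-filling designs.

We determine the rate. For an arbitrary multi-output kernel, IP-SUR attains almost surely every polynomial rate that some sequential design attains. For Mat\'ern-type kernels of smoothness $\nu>1$, with $p$ parameters, $d<p$ outputs and $N$ observations, we prove that
\[
H_n\asymp\max\big\{(N^{d/2}n)^{-1/p},\ n^{-1/(p-d)}\big\}^{2\nu d}
\]
in probability under the Bayesian model, with constants independent of $n$ and $N$. For $d\ge p$ the order is $N^{-\nu d}n^{-2\nu d/p}$ after a number of runs polylogarithmic in $N$. No sequential design does better, and designs that ignore the outputs of the code cannot improve on $n^{-2\nu d/p}$. We also bound the error of the posterior distribution itself.
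\end{abstract}

\section{Introduction}
When the direct model of a Bayesian inverse problem is expensive, it is often replaced by a Gaussian process (GP) trained on a few runs. The error of the resulting posterior is controlled by that of the surrogate \citep{ST18}, in a norm that can be weighted by the posterior \citep{HSTZ23}. The runs should therefore be placed where the posterior has its mass. Since this region is unknown at the start, they are chosen sequentially.

\citet{LHG24} proposed the IP-SUR strategy for this purpose. Their Theorem 3.3, which rests on the consistency theory of Stepwise Uncertainty Reduction (SUR) of \citet{BBG19}, states that the metric of uncertainty $H_n$ tends to zero almost surely. Their experiments show more: IP-SUR outperforms D-optimal and I-optimal designs, notably for a posterior concentrated near a curve in dimension four.

Rates are known for several other greedy rules. \citet{VB11} proved that maximizing the predictive variance is rate-optimal for Mat\'ern processes. \citet{KH19} treated weighted versions of this rule as weak greedy algorithms, with constants that depend on upper and lower bounds for the weights. For the trace of a matrix, which corresponds to one output and a fixed weight, there are bounds for greedy selection \citep{Alt16} and for random pivoting \citep{CETW25,DG26}. The closest results concern scalar GP models of a log-density. \citet{Li26} bounds the expected total variation error of a posterior-weighted variance reduction rule at a given budget. \citet{QMS26} obtain weighted mean squared errors of order up to $n^{-1+\epsilon}$ for a constrained rule with noisy runs, with constants at least exponential in the inverse temperature. To our knowledge, no rate is available for IP-SUR, and none of these works gives matching bounds that remain valid as the posterior concentrates.

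This paper gives such bounds for IP-SUR, with no change to the strategy. Theorem \ref{th:fixed} turns the convergence theorem of \citet{LHG24} into a rate, for every kernel. Our main result, Theorem \ref{th:main}, gives the exact order of $H_n$ for Mat\'ern-type kernels, jointly in the number of runs and the number of observations. It shows that IP-SUR adapts to the dimension of the set near which the posterior concentrates, and that it is optimal up to constants among all sequential designs. Theorem \ref{th:tv} draws the consequences for the posterior.

Section \ref{sec:setting} fixes the setting. Section \ref{sec:rates} states the results, and Section \ref{sec:appli} evaluates them in two examples. All proofs are in the appendix.

\section{Bayesian inverse problems}\label{sec:setting}
\subsection{Problem statement}
Let $\X\subset\R^p$ be compact, with a prior density $\pi$, and let $f\colon\X\to\R^d$ be the direct model. The data are $y^{(k)}=f(x)+\varepsilon^{(k)}$ for $1\le k\le N$, with independent $\varepsilon^{(k)}\sim\mathcal N(0,\Cobs)$ and $\Cobs$ positive definite. Their mean $\yb$ is sufficient for $x$ and is treated as a fixed vector. We set
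\[
\sigma=N^{-1/2},\qquad \Gamma=\sigma^2\Cobs ,
\]
and write $\varphi(\,\cdot\,;\Sigma)$ for the density of $\mathcal N(0,\Sigma)$.

\subsection{Gaussian process surrogate models}
Under $\PP$, the direct model is a centered $\R^d$-valued GP $z$ with continuous paths and covariance $\K$. In a \emph{sequential design}, $x_{n+1}$ is measurable with respect to the $\sigma$-algebra $\F_n$ generated by $(x_i,z(x_i))_{i\le n}$. The design may depend on $\yb$ and $N$. It is \emph{non-adaptive} if the points do not depend on $z$, as is the case for D-optimal and I-optimal designs with a fixed kernel. Randomized designs are covered by conditioning on the random seed.

Given $\F_n$, the process $z$ is Gaussian. Its mean $m_n$ and covariance $\C_n(x,x')$ are given by the kriging formulas, as if the points $\xi_n=\{x_1,\dots,x_n\}$ were deterministic \citep{BBG19,SG23}. We write $\C_n(x)=\C_n(x,x)$, and $\C_\xi(x)$ for the covariance of $z(x)$ given the values of $z$ on a finite set $\xi$.

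\subsection{Surrogate models in Bayesian inverse problems}
The exact and surrogate likelihoods are
\[
L_\infty(x)=\varphi(\yb-z(x);\Gamma),\qquad
L_n(x)=\E[L_\infty(x)\mid\F_n]=\varphi(\yb-m_n(x);\C_n(x)+\Gamma).
\]
For $0\le n\le\infty$, put $Z_n=\int L_n\pi$ and $p_n=L_n\pi/Z_n$. Thus $p_\infty$ is the exact posterior. The metric of uncertainty of \citet{LHG24} is
\[
H_n=\int_\X\det\C_n(x)\,p_n(x)\,dx .
\]

\subsection{Stepwise uncertainty reduction}
By Proposition 3.1 of \citet{LHG24}, the IP-SUR strategy maximizes the gain
\[
g_n(x)=\int_\X\big(\det\C_{\xi_n}(x')-\det\C_{\xi_n\cup\{x\}}(x')\big)\,p_n(x')\,dx' .
\]
We allow an arbitrary initial design and inexact maximization.

\begin{definition}
Fix $n_0\ge0$ and $\gamma\in(0,1]$. A sequential design is an \emph{IP-SUR design} if $\Delta_n:=g_n(x_{n+1})\ge\gamma\sup_{x\in\X}g_n(x)$ for all $n\ge n_0$.
\end{definition}

When the noise is small, it matters that the data come from the model being emulated. Draw $z\sim\PP$ and $X\sim\pi$ independently, and generate the data from $z(X)$. The law of $(z,X)$ given the data is
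\[
\Q(dz,dx)=Z_0^{-1}L_\infty(x)\,\pi(x)\,dx\,\PP(dz).
\]
For each $N$, the law of $z$ under $\Q$ is equivalent to $\PP$.

\begin{proposition}\label{prop:Q}
For every sequential design, the following hold under $\Q$.
\begin{enumerate}
\item[(a)] $X$ has density $p_n$ given $\F_n$, and density $p_\infty$ given $z$. Moreover $\Q(Z_n<\eta Z_0)\le\eta$ for $n\le\infty$ and $\eta>0$.
\item[(b)] Given $\F_n$ and $X$, the process $z$ is Gaussian, with mean and covariance
\begin{gather*}
m_n(x)+\C_n(x,X)(\C_n(X)+\Gamma)^{-1}(\yb-m_n(X)),\\
\C_n(x,x')-\C_n(x,X)(\C_n(X)+\Gamma)^{-1}\C_n(X,x').
\end{gather*}
\item[(c)] $\EQ[H_{n+1}\mid\F_n]=H_n-g_n(x_{n+1})$.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix \ref{app:Q}.\end{proof}

So $H_n$ itself is a supermartingale under $\Q$, whereas \citet{LHG24} work with $Z_nH_n$ under $\PP$. \citet{Li26} uses an identity of type (c) for a different weighting measure.

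\section{Convergence rates of the IP-SUR sequential design}\label{sec:rates}
\subsection{An introductory example}
The following heuristic explains the rate. Let $d<p$. The posterior lives in a tube of radius $\sigma$ around the set $\{z=\yb\}$, which has dimension $p-d$. Covering this tube at resolution $\delta$ takes about $\sigma^d\delta^{-p}+\delta^{-(p-d)}$ points. If $d\ge p$, the tube becomes a few balls of radius $\sigma$. An experimenter who knew the posterior in advance would thus reach, with $n\ge1$ points, the resolution
\begin{equation}\label{eq:delta}
\delta_n=\begin{cases}
\max\big\{(N^{d/2}n)^{-1/p},\ n^{-1/(p-d)}\big\}&\text{if }d<p,\\[2pt]
N^{-1/2}n^{-1/p}&\text{if }d\ge p.
\end{cases}
\end{equation}
For smoothness $\nu$, each of the $d$ predictive variances would be of order $\delta_n^{2\nu}$. We show that IP-SUR does as well without this knowledge.

\subsection{Evaluation of the gain}
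Let $\mathsf H$ be the closed linear span in $L^2(\PP)$ of the components of the $z(x)$. Define $\Phi(x)\colon\R^d\to\mathsf H$ by $\Phi(x)a=a^Tz(x)$. For a finite-dimensional subspace $U\subset\mathsf H$ with orthogonal projector $P_U$, put
\[
\C_U(x)=\Phi(x)^*(I-P_U)\Phi(x).
\]
Then $\C_\xi=\C_U$ for $U=\sum_{x\in\xi}\ran\Phi(x)$. The next lemma compares one run with any $r$ linear measurements.

\begin{lemma}\label{lem:gain}
Let $\mu$ be a finite measure on $\X$, and let $U,V\subset\mathsf H$ be finite-dimensional with $\dim U\le r$, where $r\ge1$. If $A=\int\det\C_V\,d\mu$ exceeds $B=\int\det\C_U\,d\mu$, then
\[
\sup_{x\in\X}\int\big(\det\C_V-\det\C_{V+\ran\Phi(x)}\big)\,d\mu\ \ge\ \frac{(A-B)^2}{d\,r\,A}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:gain}.\end{proof}

For $d=1$ this is the one-step argument familiar from column selection and randomly pivoted Cholesky \citep{Alt16,CETW25}. We extend it to the determinant by means of canonical correlations.

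\subsection{Almost sure rates at a fixed noise level}
The benchmark is $w_r=\inf_{\dim U\le r}\int\det\C_U(x)\,\pi(x)\,dx$. It tends to zero because $\Phi$ is uniformly continuous.

\begin{theorem}\label{th:fixed}
Fix $N$, $\yb$ and a sequential design. Almost surely, there is $\kappa>0$ such that:
\begin{enumerate}
\item[(i)] $H_n\ge\kappa\,w_{dn}$ for all $n$.
\item[(ii)] If the design is an IP-SUR design, then for all $n\ge n_0$ and $r\ge1$,
\[
H_n\le\kappa^{-1}\max\big\{2w_r,\ w_0\,e^{-\gamma\kappa(n-n_0)/(4dr)}\big\},
\]
and $H_n=O(n^{-a})$ for every $a>0$ such that $w_r=O(r^{-a})$.
\end{enumerate}
The same conclusions hold when the runs are those of any fixed $f$ in the reproducing kernel Hilbert space of $\K$.
\end{theorem}
\begin{proof}See Appendix \ref{app:fixed}.\end{proof}

Part (ii) contains the convergence $H_n\to0$. By (i) and (ii), if some sequential design achieves $H_n=O(n^{-a})$ with positive probability, then IP-SUR achieves it almost surely.

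\subsection{Optimal rates uniformly in the noise level}
The constant $\kappa$ is a ratio of likelihood values and can be exponentially small in $N$. Theorem \ref{th:fixed} therefore does not show any benefit of weighting by the posterior. That requires a local analysis, which we carry out under the following assumption.

\begin{assumption}
$\X=[0,1]^p$, and $\pi$ is bounded above and below by positive constants. The process $z$ is the restriction of a stationary process on $\R^p$ whose matrix spectral density satisfies, for some $\nu>1$ and $c,C>0$,
\[
c(1+|\omega|^2)^{-\nu-p/2}I\preceq\mathbf S(\omega)\preceq C(1+|\omega|^2)^{-\nu-p/2}I .
\]
Finally, $|\yb|\le y_{\max}$.
\end{assumption}

This covers every linear model of coregionalization whose mixing matrix has rank $d$ and whose latent processes are Mat\'ern of smoothness $\nu$, with arbitrary length scales.

From now on, $c$ and $C$ denote positive constants that depend only on $p,d,\nu,\K,\pi,\Cobs,y_{\max},\gamma$ and $n_0$. Constants $c_\eta$ and $C_\eta$ may also depend on $\eta\in(0,1)$. \emph{None of them depends on $n$, on $N$ or on the design.} We put $q=\min(p,d)$.

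Three lemmas prepare the main theorem. The first controls the volume
\[
\mathcal V(u)=\mathrm{Leb}\{x\in\X:|z(x)-\yb|\le u\}.
\]

\begin{lemma}\label{lem:vol}
Assume (M). For each $\eta$ there is an event $\Omega$ with $\Q(\Omega)\ge1-\eta$ on which $z$ is $C_\eta$-Lipschitz and $|z(X)-\yb|\le C_\eta\sigma$, and such that $\EQ[\mathcal V(u)\one_\Omega]\le C_\eta u^q$ for all $u\ge\sigma$.
\end{lemma}
\begin{proof}See Appendix \ref{app:vol}.\end{proof}

The second says that no design beats the resolution \eqref{eq:delta}.

\begin{lemma}\label{lem:dist}
Assume (M). Every sequential design satisfies $\Q(\dist(X,\xi_n)\le c_\eta\delta_n)\le\eta$ for $n\ge1$. For a non-adaptive design, $\delta_n$ can be replaced by $n^{-1/p}$.
\end{lemma}
\begin{proof}See Appendix \ref{app:dist}.\end{proof}

For the third, define the predictive scale and the standardized misfit by
\[
s_n(x)=(\det\C_n(x))^{1/(2d)},\qquad t_n(x)=\big|(\C_n(x)+\Gamma)^{-1/2}(\yb-m_n(x))\big| .
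\]
For a constant $b\ge\sup s_0$ and $j\ge0$, let
\[
b_j=b\,2^{-j\nu},\qquad S_{n,j}=\{x\in\X:b_{j+1}<s_n(x)\le b_j\}.
\]

\begin{lemma}\label{lem:scale}
Assume (M). The constant $b$ can be chosen so that, for every sequential design and all $n,j\ge0$:
\begin{enumerate}
\item[(a)] $\int_{T\cap S_{n,j}}\det\C_n\,p_n\le C\sup_xg_n(x)$ for every cube $T\subset\X$ of side $2^{-j}$;
\item[(b)] $\EQ\big[e^{t_n(X)^2/4}\,\one\{X\in S_{n,j}\}\big]\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:scale}.\end{proof}

Call a pair $(n,N)$ of positive integers \emph{admissible} if $d<p$, or if $d\ge p$ and $n\ge(\log N)^{p+5}$.

\begin{theorem}\label{th:main}
Assume (M), and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] For every IP-SUR design and every admissible $(n,N)$,
\[
\Q\big(H_n\le C_\eta\,\delta_n^{2\nu d}\big)\ge1-\eta .
\]
\item[(ii)] For every sequential design and all $n,N\ge1$, $\ \Q(H_n\ge c_\eta\,\delta_n^{2\nu d})\ge1-\eta$.
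\item[(iii)] For every non-adaptive design and all $n,N\ge1$, $\ \Q(H_n\ge c_\eta\,n^{-2\nu d/p})\ge1-\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

The proof of (i) counts, scale by scale, the dyadic cubes in which the surrogate is still compatible with the data. Counting cells near a level set is a standard device for algorithms that refine a partition explicitly \citep{BCG21}. IP-SUR maintains no partition, and Lemma \ref{lem:scale}(a) is what ties its progress to that count. The exponent in (iii) corresponds to the classical one for global approximation \citep{Rit00}.

\begin{remark}
In the model that defines $\Q$, the vector $\yb$ is bounded in probability uniformly in $N$. Since the constants are uniform over $|\yb|\le y_{\max}$, the theorem also holds under the joint law of the direct model, the parameter and the data.
\end{remark}

\subsection{Convergence of the posterior distribution}
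\begin{theorem}\label{th:tv}
Assume (M).
\begin{enumerate}
\item[(i)] For every IP-SUR design and every admissible $(n,N)$,
\[
\Q\big(\|p_n-p_\infty\|_{L^1}\le C_\eta\sqrt N\,\delta_n^\nu\big)\ge1-\eta .
\]
\item[(ii)] Let $N\to\infty$ and $n=n(N)\ge1$. Suppose that $d<p$ and $n=o(N^{(p-d)/(2\nu)})$, with arbitrary sequential designs, or that $d\le p$ and $n=o(N^{p/(2\nu)})$, with non-adaptive designs. Then $\EQ\|p_n-p_\infty\|_{L^1}$ tends to its largest possible value, $2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:tv}.\end{proof}

For $d<p$, the bound in (i) tends to zero as soon as $n/N^{(p-d)/(2\nu)}\to\infty$. So $N^{(p-d)/(2\nu)}$ is the exact order of the budget at which $p_n$ becomes accurate, and IP-SUR attains it. For $d\ge p$, a budget of $\lceil(\log N)^{p+5}\rceil$ runs gives an error $O(N^{-(\nu-1)/2})$ in probability.

\section{Application}\label{sec:appli}
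The banana and bimodal test cases of \citet{LHG24} have $p=d=2$, and their neutron noise case has $p=4$ and $d=3$. Table \ref{tab} evaluates our results in these dimensions for $\nu=5/2$. The entries concern a direct model drawn from the GP prior, not the particular functions used in that paper. They are in line with the advantage over D-optimal and I-optimal designs reported there.

\begin{table}[h]
\centering
\caption{Orders of magnitude for $\nu=5/2$ and admissible $(n,N)$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
&$p=d=2$&$p=4$, $d=3$\\
\midrule
$H_n$, IP-SUR (optimal)&$(Nn)^{-5}$&$\max\{N^{-45/8}n^{-15/4},\,n^{-15}\}$\\
$H_n$, non-adaptive&at least $n^{-5}$&at least $n^{-15/4}$\\
Runs for an accurate $p_n$, IP-SUR&at most $(\log N)^7$&$N^{1/5}$\\
Runs for an accurate $p_n$, non-adaptive&at least $N^{2/5}$&at least $N^{4/5}$\\
\bottomrule
\end{tabular}
\end{table}

\section*{Conclusion}
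At a fixed noise level, IP-SUR attains every achievable polynomial rate, whatever the kernel. For Mat\'ern-type kernels it is optimal up to constants that do not depend on the noise level, although it looks only one step ahead. Its advantage over non-adaptive designs is polynomial in $N$ for large budgets.

Our analysis assumes fixed hyperparameters and noise-free runs, and Monte Carlo error is covered only through the tolerance $\gamma$. The noise-uniform bounds hold in probability, for a direct model drawn from the prior and a common smoothness $\nu>1$. When $d\ge p$, we have not determined the order of $H_n$ for $n<(\log N)^{p+5}$, and we do not claim that this exponent is sharp.

\appendix
\section{Proofs}
\subsection{Proof of Proposition \ref{prop:Q}}\label{app:Q}
On the $\sigma$-algebra generated by $\F_n$ and $X$, the density of $\Q$ with respect to $\PP\otimes dx$ is $L_n\pi/Z_0$. Its density with respect to $\PP$ is therefore $Z_n/Z_0$ on $\F_n$, and likewise $Z_\infty/Z_0$ on the $\sigma$-algebra of $z$. This gives (a).

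Given $\F_n$ and $X$, the law of $z$ has density $L_\infty(X)/L_n(X)$ with respect to $\PP(\,\cdot\mid\F_n)$. This is the update of a GP by one observation $\yb$ at $X$ with noise covariance $\Gamma$, which gives (b).

By (a), $\EQ[H_{n+1}\mid\F_n]=\EQ[\det\C_{n+1}(X)\mid\F_n]$. The function $\C_{n+1}$ is $\F_n$-measurable, so this equals $\int\det\C_{n+1}\,p_n$, which gives (c). \qed

\subsection{Proof of Lemma \ref{lem:gain}}\label{app:gain}
Where $\det\C_V(x)>0$, the map $E_x=(I-P_V)\Phi(x)\C_V(x)^{-1/2}$ is an isometry from $\R^d$ into $V^\perp$. Let $\Pi_x=E_xE_x^*$ be the projector onto its range. For a finite-dimensional $W\subset V^\perp$,
\[
\C_{V+W}(x)=\C_V(x)^{1/2}(I-E_x^*P_WE_x)\,\C_V(x)^{1/2}.
\]
The eigenvalues $\theta_1,\dots,\theta_d$ of $E_x^*P_WE_x$ lie in $[0,1]$ and sum to $\tr(\Pi_xP_W)$. Since $\max_i\theta_i\le1-\prod_i(1-\theta_i)\le\sum_i\theta_i$, we get
\begin{equation}\label{eq:angles}
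\frac1d\tr(\Pi_xP_W)\le1-\frac{\det\C_{V+W}(x)}{\det\C_V(x)}\le\tr(\Pi_xP_W).
\end{equation}
Let $\rho$ be the probability measure $A^{-1}\det\C_V\,d\mu$, and let $\mathsf M=\int\Pi_x\,\rho(dx)$, a Hilbert--Schmidt operator.

Take $W=\ran E_x$, so that $V+W=V+\ran\Phi(x)$. Integrating the left inequality in \eqref{eq:angles} shows that the gain of the point $x$ is at least $(A/d)\tr(\mathsf M\Pi_x)$. Averaging over $x\sim\rho$, the supremum in the lemma is at least $(A/d)\|\mathsf M\|_{\mathrm{HS}}^2$.

Now take $W=(I-P_V)U$. Then $V+W\supset U$, so $\det\C_{V+W}\le\det\C_U$. The right inequality in \eqref{eq:angles} gives
\[
A-B\le A\tr(\mathsf MP_W)\le A\sqrt r\,\|\mathsf M\|_{\mathrm{HS}} .
\]
The two bounds together prove the lemma. \qed

\subsection{Proof of Theorem \ref{th:fixed}}\label{app:fixed}
We have $\|m_n\|_\infty\le\E[\|z\|_\infty\mid\F_n]$, and $\|z\|_\infty$ is integrable by Fernique's theorem. Hence $\sup_n\|m_n\|_\infty<\infty$ almost surely. A function in the reproducing kernel Hilbert space has the form $f=\Phi(\cdot)^*h$. In that case $m_n=\Phi(\cdot)^*P_{V_n}h$ with $V_n=\sum_{i\le n}\ran\Phi(x_i)$, and the same bound holds.

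Since $\Gamma\preceq\C_n(x)+\Gamma\preceq\K(x,x)+\Gamma$, there are $0<L_-\le L_+<\infty$ with $L_-\le L_n(x)\le L_+$ for all $n$ and $x$. Put $\kappa=L_-/L_+$ and $I_n=\int\det\C_n\,\pi$. Then
\[
\kappa I_n\le H_n\le\kappa^{-1}I_n ,
\]
and (i) follows from $I_n\ge w_{dn}$.

As in the weak greedy argument of \citet{KH19}, the bounds on $L_n$ show that an IP-SUR step decreases $I_n$ by at least $\gamma\kappa$ times the largest possible decrease. If $I_n>2w_r$, Lemma \ref{lem:gain} bounds the latter below by $I_n/(4dr)$. As $I_n$ is non-increasing,
\[
I_{n+k}\le\max\big\{2w_r,\ I_n\,e^{-\gamma\kappa k/(4dr)}\big\},\qquad n\ge n_0,\ k\ge0 .
\]
Together with $I_{n_0}\le w_0$, this gives the first claim of (ii).

Suppose that $w_r\le Ar^{-a}$ for $r\ge1$, with $A\ge w_0$. Set $n_j=n_{j-1}+2^j\lceil4da/(\gamma\kappa)\rceil$ for $j\ge1$. Taking $r=2^j$ gives $I_{n_j}\le2A\,2^{-ja}$ by induction. Since $n_j=O(2^j)$, we obtain $I_n=O(n^{-a})$. \qed

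\subsection{Covariance estimates}
The following estimates are classical for one output \citep{WS93,Rit00}. We prove them in the form needed here.

\begin{lemma}\label{lem:mat}
Assume (M). Let $\xi\subset\X$ be finite and $x,x'\in\X$.
\begin{enumerate}
\item[(a)] $cs^2I\preceq\C_\xi(x)\preceq Cs^2I$, where $s=(\det\C_\xi(x))^{1/(2d)}$.
\item[(b)] $\C_\xi(x)\succeq c\dist(x,\xi)^{2\nu}I$ if $\xi\neq\emptyset$, and $\C_{\{x'\}}(x)\succeq c|x-x'|^2I$.
\item[(c)] Every cube $T\subset\X$ of side $\ell$ contains a set $\xi_T$ of $r_0=(\lceil\nu\rceil+1)^p$ points such that $\C_{\xi_T}\preceq C\ell^{2\nu}I$ on $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let
\[
v_\xi(x)=\min_{\lambda\in\R^\xi}\int\Big|e^{i\omega\cdot x}-\sum_{u\in\xi}\lambda_ue^{i\omega\cdot u}\Big|^2(1+|\omega|^2)^{-\nu-p/2}\,d\omega .
\]
The quantity $a^T\C_\xi(x)a$ is the minimum, over vectors $a_u$, of the variance of $a^Tz(x)-\sum_ua_u^Tz(u)$. Write this variance as a spectral integral, apply (M) and minimize coordinate by coordinate. This gives $cv_\xi(x)I\preceq\C_\xi(x)\preceq Cv_\xi(x)I$, and hence (a).

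If $\phi\in C_c^\infty(\R^p)$ vanishes on $\xi$, Fourier inversion and the Cauchy--Schwarz inequality give $\phi(x)^2\le Cv_\xi(x)\|\phi\|^2_{H^{\nu+p/2}}$. A bump of height one and radius $r=\dist(x,\xi)\le\sqrt p$ centered at $x$ has squared norm at most $Cr^{-2\nu}$. This gives the first part of (b). For the second, take $\phi(u)=\chi(u)\,(u-x')\cdot(x-x')/|x-x'|$, where $\chi$ is a fixed cutoff equal to one on $\X$.

For (c), put $k=\lceil\nu\rceil$. Let $\xi_T$ be the regular grid of $T$ with $k+1$ nodes per coordinate, and let $\lambda_u$ be the Lagrange weights at $x\in T$. These weights are bounded and reproduce polynomials of degree $k$. By Taylor's formula, the modulus in the integrand is at most $C\min\{1,\ell|\omega|\}^{k+1}$. Hence
\[
v_{\xi_T}(x)\le C\int\min\{1,\ell|\omega|\}^{2k+2}|\omega|^{-2\nu-p}\,d\omega\le C\ell^{2\nu}.\qedhere
\]
\end{proof}

By stationarity, $\K_0=\K(x,x)$ is a constant positive definite matrix. Therefore $L_0$ is constant, $X$ has density $\pi$ under $\Q$, and $Z_0=\varphi(\yb;\K_0+\Gamma)\ge c$.

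\subsection{Proof of Lemma \ref{lem:vol}}\label{app:vol}
By Proposition \ref{prop:Q}(b) with $n=0$, the law of $z$ given $X=x$ is that of
\[
z'(\cdot)+\K(\cdot,x)(\K_0+\Gamma)^{-1}e,\qquad e=\yb-z'(x)-\varepsilon',
\]
where $z'\sim\PP$ and $\varepsilon'\sim\mathcal N(0,\Gamma)$ are independent. The value of this process at $x$ is $\yb-\varepsilon'-\Gamma(\K_0+\Gamma)^{-1}e$.

Fix $0<\beta<\min(1,\nu-1)$. The spectral moments of order less than $2\nu$ are finite. So $\K$ has bounded derivatives up to order two, and $z'$ has $C^{1,\beta}$ paths by Kolmogorov's criterion. It follows that, with $\Q$-probability at least $1-\eta/2$,
\begin{equation}\label{eq:reg}
\|z\|_{C^{1,\beta}(\X)}\le C_\eta,\qquad|z(X)-\yb|\le C_\eta\sigma .
\end{equation}
Given $X=x$, the vector $z(x')$ is Gaussian with covariance at least $\C_{\{x\}}(x')\succeq c|x-x'|^2I$. Thus
\begin{equation}\label{eq:two}
\Q\big(|z(x')-\yb|\le u\mid X=x\big)\le\frac{Cu^d}{|x-x'|^d},\qquad
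\EQ[L_\infty(x')\mid X=x]\le\frac{C}{(\sigma+|x-x'|)^{d}} .
\end{equation}
If $d<p$, the first bound is integrable in $x'$. Then $\EQ\mathcal V(u)\le Cu^d$, and we take for $\Omega$ the event \eqref{eq:reg}.

Let $d\ge p$. Under $\PP$, the vector $(z(x),\nabla z(x))$ is nondegenerate because $\mathbf S$ is positive definite everywhere. Under $\Q$ and given $X=x$, the covariance of $\nabla z(x)$ dominates its $\PP$-covariance given $z(x)$. So $\nabla z(X)$ has a density on $\R^{d\times p}$ bounded by $C$. The matrices of rank less than $p$ form a closed null set. We can therefore remove from \eqref{eq:reg} an event of probability at most $\eta/2$, and obtain an event $\Omega$ on which the smallest singular value of $\nabla z(X)$ is at least $c_\eta$.

By Taylor's formula there is a constant $\rho=\rho_\eta>0$ such that, on $\Omega$,
\[
|z(x')-z(X)|\ge\rho|x'-X|\quad\text{whenever }|x'-X|\le\rho .
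\]
On $\Omega$, the points within distance $\rho$ of $X$ thus contribute at most $C((u+C_\eta\sigma)/\rho)^p\le C_\eta u^p$ to $\mathcal V(u)$. By \eqref{eq:two}, the other points contribute at most $C\min\{1,u/\rho\}^d\le C_\eta u^p$ in expectation. \qed

\subsection{Proof of Lemma \ref{lem:dist}}\label{app:dist}
For a non-adaptive design, $\Q(\dist(X,\xi_n)\le\ell)\le Cn\ell^p$ because $X$ has density $\pi$. This proves the second claim.

For a general design, let $\ell=\epsilon\delta_n$ with $\epsilon\in(0,1)$. Given $z$, the balls $B(x_i,\ell)$ are fixed and $X\sim p_\infty$. Those of $p_\infty$-mass at most $\eta/n$ have total mass at most $\eta$. Any of the balls that contains $X$ lies in $B(X,2\ell)$. Hence
\begin{equation}\label{eq:heavy}
\Q(\dist(X,\xi_n)\le\ell)\le\eta+\Q\Big(\int_{B(X,2\ell)\cap\X}L_\infty\pi>\frac{\eta Z_\infty}{n}\Big).
\end{equation}
Let $d<p$. By \eqref{eq:two} and \eqref{eq:delta}, the integral has expectation at most $C\min\{\ell^p\sigma^{-d},\ell^{p-d}\}\le C\epsilon/n$. Since $\Q(Z_\infty<\eta Z_0)\le\eta$, the right side of \eqref{eq:heavy} is at most $2\eta+C\epsilon/\eta^2$.

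Let $d\ge p$. On the event $\Omega$ of Lemma \ref{lem:vol}, we have $|z-\yb|\le C_\eta\sigma$ on $B(X,\sigma)\cap\X$, so $Z_\infty\ge c_\eta\sigma^{p-d}$. The integral is at most $C\ell^p\sigma^{-d}=C\epsilon^p\sigma^{p-d}/n$. For small $\epsilon$, the last event in \eqref{eq:heavy} is thus disjoint from $\Omega$.

In both cases, a constant $\epsilon=\epsilon_\eta$ makes \eqref{eq:heavy} at most $3\eta$. It remains to rename $\eta$. \qed

\subsection{Proof of Lemma \ref{lem:scale}}\label{app:scale}
By Lemma \ref{lem:mat}(c), we can choose $b\ge\sup s_0$ such that $\det\C_{\xi_T}\le\frac12b_{j+1}^{2d}$ on every cube $T$ of side $2^{-j}$. Apply Lemma \ref{lem:gain} to $d\mu=\one_{T\cap S_{n,j}}\,p_n\,dx$, with $V$ and $U$ generated by $\xi_n$ and $\xi_T$. Then $B\le A/2$ and $r=dr_0$. The integrand defining $g_n$ is nonnegative, so $\sup g_n\ge A/(4d^2r_0)$. This is (a).

For (b), put $u=b_j+\sigma$ and fix $x$. On the event $\{x\in S_{n,j}\}$, Lemma \ref{lem:mat}(a) gives $cu^2I\preceq\C_n(x)+\Gamma\preceq Cu^2I$. In particular $L_n(x)\le Cu^{-d}e^{-t_n(x)^2/2}$.

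Let $k\ge1$. On the $\F_n$-measurable event $\{x\in S_{n,j},\ t_n(x)\le k\}$ we have $|m_n(x)-\yb|\le Cku$. By Chebyshev's inequality, $|z(x)-\yb|\le Cku$ then holds with conditional $\PP$-probability at least $1/2$, after enlarging $C$. Since $z(x)$ has a bounded density under $\PP$,
\[
\PP(x\in S_{n,j},\ t_n(x)\le k)\le2\,\PP(|z(x)-\yb|\le Cku)\le C(ku)^d .
\]
The expectation in (b) is therefore
\[
Z_0^{-1}\int\E\big[e^{t_n(x)^2/4}L_n(x)\one\{x\in S_{n,j}\}\big]\pi(x)\,dx\le C\sum_{k\ge1}k^de^{-(k-1)^2/4}\le C .
\]
This proves (b). \qed

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}
\paragraph{Lower bounds.}
By Lemmas \ref{lem:dist} and \ref{lem:mat}(b), $\Q(\det\C_n(X)\le a)\le\eta$ for $a=c_\eta\delta_n^{2\nu d}$. For a non-adaptive design we can take $a=c_\eta n^{-2\nu d/p}$. Since $H_n=\EQ[\det\C_n(X)\mid\F_n]$, the inequality $H_n<a/2$ forces $\Q(\det\C_n(X)\le a\mid\F_n)>1/2$. Thus $\Q(H_n<a/2)\le2\eta$, which proves (ii) and (iii).

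\paragraph{Upper bound.}
Fix $\eta$ and an admissible pair $(n,N)$. Below, ``$n$ large'' means $n\ge C_\eta$. The remaining values of $n$ are harmless: for them admissibility gives $\delta_n\ge c_\eta$, while $H_n\le b^{2d}$ always holds.

Define $J$ by $2^{-J}\le\delta_n<2^{1-J}$. Since $\delta_n\le n^{-1/p}$, the integer $J$ tends to infinity with $n$, uniformly in $N$. Throughout, $k$ is a time with $n_0\le k\le n$, and $0\le j<J$.

\emph{Step 1: decomposition by scales.}
Call a dyadic cube of side $2^{-j}$ \emph{active} at time $k$ if it meets $S_{k,j}\cap\{t_k\le J-j\}$ in a set of positive measure. Let $A_{k,j}$ be the number of such cubes, and put
\[
R_k=\sum_{j<J}\int_{S_{k,j}\cap\{t_k>J-j\}}\det\C_k\,p_k .
\]
Lemma \ref{lem:scale}(b) gives
\begin{equation}\label{eq:R}
\EQ R_k\le C\sum_{j<J}b_j^{2d}e^{-(J-j)^2/4}\le Cb_J^{2d}.
\end{equation}
Outside $\bigcup_{j<i}S_{k,j}$ we have $s_k\le b_i$. Applying Lemma \ref{lem:scale}(a) to each active cube, and using $\sup g_k\le\Delta_k/\gamma$, we obtain
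\begin{equation}\label{eq:dec}
H_k\le C\Delta_k\sum_{j<i}A_{k,j}+R_k+b_i^{2d},\qquad1\le i\le J .
\end{equation}

\emph{Step 2: there are few active cubes.}
Since $s_k\ge s_n$, Lemma \ref{lem:scale}(b) gives
\[
\Q(t_k(X)>J)\le\Q(s_n(X)\le b_{2J})+CJe^{-J^2/4}.
\]
By Lemma \ref{lem:mat}(b), $s_n(X)\le b_{2J}$ implies $\dist(X,\xi_n)\le C2^{-J}\delta_n$. So Lemma \ref{lem:dist} shows that $\Q(t_k(X)>J)\le\eta$ for $n$ large.

Condition on $\F_k$ and $X$, and suppose that $t_k(X)\le J$. In an active cube of side $2^{-j}$, pick $x\in S_{k,j}$ with $t_k(x)\le J-j$. Then $|m_k(x)-\yb|\le C(J-j)(b_j+\sigma)$. Moreover,
\[
\C_k(x,X)(\C_k(X)+\Gamma)^{-1}\C_k(X,x)\preceq\C_k(x)\preceq Cb_j^2I .
\]
By Proposition \ref{prop:Q}(b), the conditional mean of $z(x)$ is therefore within $Cb_jt_k(X)\le CJb_j$ of $m_k(x)$, and its conditional covariance is at most $Cb_j^2I$. Hence, with conditional probability at least $3/4$,
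\[
|z(x)-\yb|\le u_j:=C\big((J-j)\sigma+J2^{-j\nu}\big),
\]
where we take $C\ge1$.

Call a dyadic cube of side $2^{-j}$ \emph{close} if $|z-\yb|\le u_j$ somewhere in it, and let $A_j^*$ be the number of close cubes. On the event $\Omega$ of Lemma \ref{lem:vol}, $z$ is $C_\eta$-Lipschitz, so $A_j^*\le2^{jp}\,\mathcal V(u_j+C_\eta2^{-j})$. Thus
\[
\EQ[A_j^*\one_\Omega]\le C_\eta M_j,\qquad M_j:=2^{jp}\big((J-j)\sigma+2^{-j}+J2^{-j\nu}\big)^q .
\]
Consider the weighted counts
\[
W_k=\sum_{j<J}\frac{A_{k,j}}{(J-j)^2M_j},\qquad W^*=\sum_{j<J}\frac{A_j^*}{(J-j)^2M_j}.
\]
We have $\EQ[W^*\one_\Omega]\le C_\eta$. Under the conditioning above, the weighted count of the cubes that are active but not close has mean at most $W_k/4$. By Markov's inequality, $W^*\ge W_k/2$ with conditional probability at least $1/2$. For every $\lambda>0$, it follows that
\[
\Q(W_k>\lambda)\le\eta+2\,\Q(W^*>\lambda/2)\le3\eta+C_\eta/\lambda .
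\]
In view of \eqref{eq:R}, we can fix a constant $\lambda=\lambda_\eta$ such that, for $n$ large, each of the events
\[
G_k=\{W_k\le\lambda,\ R_k\le\lambda b_J^{2d}\},\qquad n_0\le k\le n,
\]
has $\Q$-probability at least $1-4\eta$.

\emph{Step 3: time spent at each level.}
Let $l$ be an integer with $2^{2\nu dl}\ge\lambda$, to be fixed below, and let $n$ be large enough that $J>l$. Put $h_i=3b_i^{2d}$, so that $H_k\le h_0$ always. Let $1\le i\le J-l$. On $G_k$ we have $R_k\le b_i^{2d}$ and $A_{k,j}\le\lambda(J-j)^2M_j$. By \eqref{eq:dec},
\begin{equation}\label{eq:drift}
\Delta_k\ge\frac{b_i^{2d}}{C\lambda\sum_{j<i}(J-j)^2M_j}\qquad\text{on }G_k\cap\{H_k>h_i\}.
\end{equation}
Let $\tau_i$ be the first time $k\ge n_0$ at which $H_k\le h_{i-1}$. Proposition \ref{prop:Q}(c) gives
\[
\EQ\sum_{k=n_0}^n\Delta_k\one\{\tau_i\le k\}=\EQ\big[(H_{\tau_i}-H_{n+1})\one\{\tau_i\le n\}\big]\le h_{i-1}\le Cb_i^{2d}.
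\]
Comparing with \eqref{eq:drift}, we get
\[
\sum_{k=n_0}^n\Q\big(G_k\cap\{h_i<H_k\le h_{i-1}\}\big)\le C\lambda\sum_{j<i}(J-j)^2M_j .
\]
Summing over $1\le i\le J-l$ yields
\begin{equation}\label{eq:time}
\sum_{k=n_0}^n\Q\big(G_k\cap\{H_k>h_{J-l}\}\big)\le C\lambda\sum_{j<J-l}(J-j)^3M_j .
\end{equation}

\emph{Step 4: conclusion.}
Up to a constant, the last sum is at most
\[
\sigma^q2^{Jp}\sum_{i>l}i^{3+q}2^{-ip}\ +\ \sum_{j<J-l}(J-j)^32^{j(p-q)}\ +\ J^{q+4}\,2^{J(p-\nu q)_+}.
\]
By \eqref{eq:delta}, $\sigma^q2^{Jp}\le Cn$.

If $d<p$, we also have $2^{J(p-q)}\le Cn$. The second term is then at most $Cn\sum_{i>l}i^32^{-i}$. The third is $o(n)$, because $J=O(\log n)$ and $(p-\nu q)_+<p-q$.

If $d\ge p$, the last two terms are each at most $J^{p+4}$. Admissibility gives $J\le Cn^{1/(p+5)}$, so they are $o(n)$.

In both cases, the right side of \eqref{eq:time} is at most
\[
C\lambda n\Big(\sum_{i>l}i^{3+q}2^{-i}+o(1)\Big),
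\]
where $o(1)$ is uniform in $N$. Choose first $l=l_\eta$, and then $n$ large, so that this is at most $\eta(n-n_0+1)$. Some deterministic $k\le n$ then satisfies $\Q(H_k>h_{J-l})\le5\eta$. Since $H$ is a nonnegative supermartingale under $\Q$, the conditional Markov inequality gives
\[
\Q(H_n>h_{J-l}/\eta)\le6\eta .
\]
Finally $h_{J-l}\le C_\eta\delta_n^{2\nu d}$. Renaming $\eta$ proves (i). \qed

\subsection{Proof of Theorem \ref{th:tv}}\label{app:tv}
\paragraph{Part (i).}
We have $Z_\infty\|p_n-p_\infty\|_{L^1}\le2\int|L_\infty-L_n|\pi$. Given $\F_n$, the law of $z$ under $\Q$ has density $Z_\infty/Z_n$ with respect to $\PP(\,\cdot\mid\F_n)$. Hence
\[
\EQ\big[\|p_n-p_\infty\|_{L^1}\mid\F_n\big]\le2\int\E\Big[\Big|\frac{L_\infty(x)}{L_n(x)}-1\Big|\ \Big|\ \F_n\Big]\,p_n(x)\,dx .
\]
Fix $x$ and omit it from the notation. Represent $z$ as $m_n+\C_n^{1/2}\zeta$ with $\zeta\sim\mathcal N(0,I)$, and put $\mathbf B=\C_n^{1/2}\Gamma^{-1}\C_n^{1/2}$. As a function of $\zeta$, the ratio $L_\infty/L_n$ is the density of $\mathcal N(a,(I+\mathbf B)^{-1})$ with respect to $\mathcal N(0,I)$, where $a=\C_n^{1/2}(\C_n+\Gamma)^{-1}(\yb-m_n)$. Twice the corresponding Kullback--Leibler divergence is
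\[
\tr(I+\mathbf B)^{-1}-d+\log\det(I+\mathbf B)+|a|^2\le\tr\mathbf B+\|\mathbf B\|\,t_n^2\le C\sigma^{-2}s_n^2(1+t_n^2).
\]
Pinsker's inequality now gives
\begin{equation}\label{eq:pinsker}
\EQ\big[\|p_n-p_\infty\|_{L^1}\mid\F_n\big]\le C\sigma^{-1}\int s_n(1+t_n)\,p_n .
\end{equation}
Define $J$ as in Appendix \ref{app:main}. On $S_{n,j}$ with $j\ge J$, we have $s_n(1+t_n)\le Cb_je^{t_n^2/4}$. On $S_{n,j}$ with $j<J$,
\[
s_n(1+t_n)\le b_j(1+J-j)+Cb_je^{-(J-j)^2/8}e^{t_n^2/4}.
\]
The first term is at most $Cb_J^{1-2d}\det\C_n$, because $(1+i)2^{\nu i}\le C2^{2d\nu i}$ for $i\ge0$. By Lemma \ref{lem:scale}(b), the integral in \eqref{eq:pinsker} is therefore at most $Cb_J^{1-2d}H_n+Y$, where $Y\ge0$ is $\F_n$-measurable and
\[
\EQ Y\le C\sum_{j<J}b_je^{-(J-j)^2/8}+C\sum_{j\ge J}b_j\le Cb_J .
\]
By Theorem \ref{th:main}(i), the right side of \eqref{eq:pinsker} is at most $C_\eta\sigma^{-1}\delta_n^\nu$ with probability at least $1-2\eta$. The conditional Markov inequality proves (i), after renaming $\eta$.

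\paragraph{Part (ii).}
In both situations $q=d$, and Lemmas \ref{lem:dist} and \ref{lem:mat}(b) show that $s_n(X)/\sigma\to\infty$ in probability. Fix $\eta$ and $\lambda>0$, take $C_\eta\ge1$ from Lemma \ref{lem:vol}, and let
\[
D=\{x\in\X:|z(x)-\yb|\le C_\eta\sigma,\ s_n(x)\ge\lambda\sigma\}.
\]
Then $\EQ\int_Dp_\infty=\Q(X\in D)\ge1-\eta-o(1)$.

On $D$ we have $L_n\le C(\lambda\sigma)^{-d}$, so $\int_Dp_n\le C(\lambda\sigma)^{-d}\,\mathcal V(C_\eta\sigma)/Z_n$. The event $\Omega\cap\{Z_n\ge\eta Z_0\}$ has probability at least $1-2\eta$. Lemma \ref{lem:vol} therefore gives $\EQ\int_Dp_n\le2\eta+C_\eta\lambda^{-d}$. Since $\|p_n-p_\infty\|_{L^1}\ge2\int_D(p_\infty-p_n)$,
\[
\liminf_{N\to\infty}\EQ\|p_n-p_\infty\|_{L^1}\ge2\big(1-3\eta-C_\eta\lambda^{-d}\big).
\]
Let $\lambda\to\infty$, and then $\eta\to0$. \qed

\end{document}
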